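# Blind Simulated Annealing: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Granville, Křivánek and Rasson for "blind" annealing on a finite set with irreducible moves. It rests on a one-step inequality for an explicit function of the distance to the optimal set, and uses no eigenvalue, invariant distribution or mixing estimate. Under sufficiently slow logarithmic cooling, the current configuration is optimal with probability tending to one. Almost surely, the configuration reached at the end of each temperature stage is optimal from some stage on. We also recover the limiting distribution and find the exact range of admissible cooling constants. Almost sure convergence of the entire trajectory, which the original wording suggests, is shown to be false under slow cooling unless the objective is constant.**

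## I. INTRODUCTION

A standard way to restore a noisy image is to look for a configuration $x$ of largest posterior probability $\pi_x$. *Simulated annealing* does this by random local changes, governed by a slowly decreasing *temperature* [8]. Granville, Křivánek and Rasson [9] studied a *blind* version, in which the decision to move ignores the configuration moved to. Their main result [9, Theorem 3.1] is that it converges to a global maximum when the inverse temperature is $\lfloor\log_\mu t\rfloor$, with $\mu$ a sufficiently large integer. Their argument obtains an invariant distribution from the Perron–Frobenius theorem. It then replaces the transition matrix by a cyclic one, asserted to converge more slowly, and expands the eigenvalues of that matrix asymptotically.

Several general methods of proof are available. The simplest known to us is the Doeblin–Dobrushin argument [1], [8], [14]. One finds the invariant distribution at each temperature, bounds multistep transition probabilities from below, deduces a contraction in total variation, and controls the motion of the invariant distribution. Other analyses use spectral gaps and rapid mixing [13], [15] or optimal transport [12]. Exact conditions on the schedule come from the finer theories of Hajek [11], Tsitsiklis [16], and Connors and Kumar [4].

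Our contribution is to show that the blind algorithm needs none of these steps. A move has the same law at every temperature, so one fixed function decreases on average whenever a nonoptimal configuration is left. This gives a scalar recursion, and the theorem follows with the best possible constant. The technique is the drift method of Foster [6], with an exponential test function as in Hajek [10] and in the multiplicative form of [5]. We have not seen it applied to this theorem. We claim no novelty for the form of the cooling condition, which is that of [11], [16], or for laws of large numbers in annealing [7].

The statement in [9] needs one correction. It says "almost surely", whereas its proof concerns the distribution of the configuration at time $t$. We prove that distributional statement, together with two almost sure forms of it (Theorem 3.1), and identify the limit (Theorem 4.1). If "almost surely" is taken to mean that the whole trajectory eventually stays optimal, the assertion is false for all large $\mu$ (Theorem 4.2). The nonblind variants sketched in [9, Section V-A] are not part of that paper's theorem and are not treated here.

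## II. ALGORITHM

Let $\Omega$ be a finite set of configurations with probabilities $\pi_x>0$, and let $\Omega_0$ be the set of maximizers of $\pi$. We assume $\Omega_0\ne\Omega$, since otherwise every configuration is optimal. Changes are drawn from an irreducible stochastic matrix $K$ on $\Omega$.

For a binary image with $n$ pixels, $K$ flips a uniformly chosen pixel. In the segmentation setting of [9], $K(x,x')=\lambda_{x'x}/n$, where $\lambda_{x'x}$ counts the pixels whose change turns $x$ into $x'$. We do not assume that $K$ is symmetric, reversible or aperiodic.

Fix the initial configuration $x(0)$ and put

$$q=\frac{\min_x\pi_x}{\max_x\pi_x},\qquad a_x=\frac{q\,\pi_{x(0)}}{\pi_x}\in(0,1],\qquad \phi(t)=\lfloor\log_\mu t\rfloor,$$

where $\mu\ge2$ is an integer.

**Algorithm.** For $t=1,2,\dots$, with $x=x(t-1)$:

1) With probability $a_x^{\phi(t)}$, *move*: draw $x(t)$ from $K(x,\cdot)$.
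2) Otherwise set $x(t)=x$.

The transition matrix at step $t$ is therefore

$$M(t)=I+D_t(K-I),\qquad D_t=\operatorname{diag}\big(a_x^{\phi(t)}\big).\tag{1}$$

Let $a$ be the common value of $a_x$ on $\Omega_0$, and let $b$ be its least value outside $\Omega_0$. Then $0<a<b\le1$. The temperature is constant on each *stage* $\mu^k\le t<\mu^{k+1}$. Hence, for $r>0$,

$$\sum_{t\ge1}r^{\phi(t)}=(\mu-1)\sum_{k\ge0}(\mu r)^k,\quad\text{which is infinite if and only if }\mu r\ge1.\tag{2}$$

## III. PROOF OF CONVERGENCE

**Theorem 3.1:** *If $\mu\ge1/b$, then $P(x(t)\in\Omega_0)\to1$. If $\mu>1/b$, then*

$$P(x(t)\notin\Omega_0)=O(t^{-\beta}),\qquad\beta=\log_\mu(b/a)>0,$$

*and almost surely both of the following hold:*

1) *the end-of-stage configuration $x(\mu^k-1)$ is optimal for all large $k$;*
2) *the proportion of the first $t$ steps spent in $\Omega_0$ tends to $1$.*

*Proof:* Let $d(x)$ be the least number of moves leading from $x$ to $\Omega_0$, and let $2\theta$ be the smallest positive entry of $K$. Put

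$$V(x)=1-\theta^{d(x)},\qquad c=\min_x\theta^{d(x)}.$$

Then $V=0$ on $\Omega_0$ and $\frac12\le V\le1$ elsewhere.

A move from $x\notin\Omega_0$ lowers $d$ by one with probability at least $2\theta$. Hence

$$KV(x)\le1-2\theta\cdot\theta^{d(x)-1}=V(x)-\theta^{d(x)}\le V(x)-c.$$

From such an $x$, the algorithm moves with probability at least $b^{\phi(t)}$, so $M(t)V(x)\le V(x)-c\,b^{\phi(t)}$. From $x\in\Omega_0$, it moves with probability $a^{\phi(t)}$, so $M(t)V(x)\le a^{\phi(t)}$. In both cases $M(t)V(x)\le(1-c\,b^{\phi(t)})V(x)+a^{\phi(t)}$. Thus $v_t=E\,V(x(t))$ satisfies

$$v_t\le\big(1-c\,b^{\phi(t)}\big)v_{t-1}+a^{\phi(t)}.\tag{3}$$

Apply Lemma 3.2 below with $\gamma_t=c\,b^{\phi(t)}$ and $\varepsilon_t=(a/b)^{\phi(t)}/c$. We have $\varepsilon_t\to0$, and $\sum\gamma_t=\infty$ by (2). Therefore $P(x(t)\notin\Omega_0)\le2v_t\to0$, which proves convergence.

For the remaining assertions, let $\mu b>1$ and $k=\phi(t)\ge1$. Take $s=\lfloor t/2\rfloor$ in the lemma. There are at least $\mu^k/2$ indices $j$ with $s<j\le t$, and each has $\phi(j)\in\{k-1,k\}$. Hence

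$$P(x(t)\notin\Omega_0)\le\frac2c\Big(\frac ab\Big)^{k-1}+2\exp\Big(-\frac c2(\mu b)^k\Big)=O(t^{-\beta}).$$

This bound is summable along $t=\mu^k-1$, so the Borel–Cantelli lemma gives 1). It also shows that $\sum_t t^{-1}\mathbf 1\{x(t)\notin\Omega_0\}$ has finite mean, and so is almost surely finite. Now 2) follows from Kronecker's lemma: if $\sum z_t/t$ converges, then $(z_1+\dots+z_t)/t\to0$. □

The following elementary lemma is of a type classical in stochastic approximation [3]. For its continuous-time counterpart in annealing, see [2, Section 2.2].

**Lemma 3.2:** *Let $v_t,\varepsilon_t\ge0$. Suppose that $0\le\gamma_t\le1$ and $v_t\le(1-\gamma_t)v_{t-1}+\gamma_t\varepsilon_t$ for all $t>s$. Then, for $t>s$,*

$$v_t\le\max_{s<j\le t}\varepsilon_j+v_s\exp\Big(-\sum_{s<j\le t}\gamma_j\Big).$$

*In particular, $v_t\to0$ if $\varepsilon_t\to0$ and $\sum\gamma_t=\infty$.*

*Proof:* Write $\varepsilon$ for the maximum. Then $v_j-\varepsilon\le(1-\gamma_j)(v_{j-1}-\varepsilon)$ for $s<j\le t$. Iterating gives $v_t-\varepsilon\le v_s\prod_{s<j\le t}(1-\gamma_j)$, and $1-\gamma_j\le e^{-\gamma_j}$. The bound also holds for every larger $s$. For the last assertion, let $t\to\infty$ and then $s\to\infty$. □

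## IV. FURTHER DETAILS ABOUT THE LIMIT AND $\mu$

The proof of convergence is complete, and does not depend on this section. Here we use two basic facts about a finite irreducible Markov chain: it almost surely visits every state infinitely often, and it has a unique invariant probability vector, which is positive. Let $\tau$ be this vector for $K$. For binary images it is uniform.

The values of $\mu$ proposed in [9, Eq. (8)] are $(1/a)^{1/\kappa}$ with $0<\kappa<1$. They all exceed $1/a$, so they are covered by Theorem 3.1 and by the next result, which gives the limit described in [9]. Since $a\ge q^2$, any $\mu\ge q^{-2}$ serves for every initial configuration.

**Theorem 4.1:** *If $\mu\ge1/a$, then for every $x\in\Omega_0$,*

$$P(x(t)=x)\to\pi_x^*=\frac{\tau_x}{\sum_{y\in\Omega_0}\tau_y}.$$

*Proof:* For $x\in\Omega$ and $y\in\Omega_0$, let $G(x,y)$ be the probability that the chain $K$, started at $x$, first meets $\Omega_0$ at $y$, time $0$ included. The matrix $G$ is stochastic, and its rows indexed by $\Omega_0$ form the identity.

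Conditioning on the first step shows that the rows of $(K-I)G$ indexed outside $\Omega_0$ vanish. Its other rows form $R-I$, where $R$ is the transition matrix of the chain $K$ observed at its visits to $\Omega_0$. The matrix $R$ is irreducible, and $\tau(K-I)G=0$ gives $\pi^*R=\pi^*$.

Let $p_t$ be the law of $x(t)$, as a row vector. Put $r_t=a^{\phi(t)}$ and $u_t=p_tG-\pi^*$. The vectors $u_t$ are bounded and have coordinate sum zero. By Theorem 3.1, $p_t|_{\Omega_0}=\pi^*+u_t+o(1)$, so it suffices to prove $u_t\to0$. From (1),

$$u_t=u_{t-1}+r_t\,p_{t-1}|_{\Omega_0}(R-I)=u_{t-1}-r_t\,u_{t-1}(I-R)+o(r_t).\tag{4}$$

Use the inner product $\langle u,w\rangle=\sum_{x\in\Omega_0}u_xw_x/\pi_x^*$. Since $\pi^*R=\pi^*$, expanding the square gives the usual Dirichlet form identity

$$2\langle u,u(I-R)\rangle=\sum_{x,y\in\Omega_0}\pi_x^*R(x,y)\Big(\frac{u_x}{\pi_x^*}-\frac{u_y}{\pi_y^*}\Big)^2.$$

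By irreducibility, this vanishes only when $u$ is a multiple of $\pi^*$. On the finite-dimensional space of vectors with sum zero, it is therefore at least $\delta\|u\|^2$ for some $\delta>0$. Taking squared norms in (4) and using $r_t\to0$, we obtain

$$\|u_t\|^2\le(1-\delta r_t)\|u_{t-1}\|^2+o(r_t).$$

By (2), $\sum r_t=\infty$. Lemma 3.2, with $s$ large and $\gamma_t=\delta r_t$, gives $u_t\to0$. □

We next describe the trajectories for every $\mu$. Recurrence in more general annealing chains is studied in [4].

**Theorem 4.2:**

1) *If $\mu<1/b$, then with positive probability $x(t)$ is eventually constant and nonoptimal.*
2) *If $1/b\le\mu<1/a$, then almost surely $x(t)$ is eventually constant and optimal.*
3) *If $\mu\ge1/a$, then almost surely $x(t)$ visits every configuration infinitely often.*

*Proof:* We may realize the algorithm by drawing a trajectory of the chain $K$ from $x(0)$ in advance, and taking its next term at each move. Hence, almost surely, either the algorithm makes finitely many moves, in which case we say that it *freezes*, or it makes infinitely many moves from every configuration.

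Call $x$ a *trap* if $\mu a_x<1$. Given $x(s)=x$, the probability of making no further move is $\prod_{t>s}(1-a_x^{\phi(t)})$. By (2), this is zero if $x$ is not a trap, and positive for large $s$ if it is. Thus, almost surely, freezing occurs only at a trap. In case 3) there is no trap, and the assertion follows.

The expected number of moves from a trap $x$ is at most $\sum_ta_x^{\phi(t)}<\infty$. So if a trap exists, the algorithm freezes almost surely. In case 2) the traps are exactly the points of $\Omega_0$, which proves 2).

In case 1) there is a nonoptimal trap $x$. By irreducibility, and because a move is possible at every step, $P(x(s)=x)>0$ for arbitrarily large $s$. Freezing at $x$ therefore has positive probability. □

Part 1) shows that the condition $\mu\ge1/b$ in Theorem 3.1 is necessary. Part 3) shows that, for large $\mu$, its almost sure assertions cannot be extended to the whole trajectory.

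By the Borel–Cantelli lemma, part 3) also gives $\sum_tP(x(t)\notin\Omega_0)=\infty$ when $\mu\ge1/a$. The rate $(1-\gamma_1t^{-\beta_1})^t$ stated in [9, Section IV], with $\gamma_1>0$ and $0<\beta_1<1$, is summable. It therefore cannot bound the error probability.

## V. NUMERICAL EXAMPLE

Consider an image with two pixels. Give the configurations $00,01,10,11$ probabilities proportional to $6,4,4,5$, and start from the local maximum $x(0)=11$. Then

$$q=\tfrac23,\qquad a=\tfrac59,\qquad b=\tfrac23,\qquad\theta=\tfrac14,\qquad c=\tfrac1{16}.$$

The quantities in the proof of Theorem 3.1 are as follows.

| $x$ | $a_x$ | $d(x)$ | $V(x)$ | $KV(x)$ |
|---|---|---|---|---|
| $00$ | $5/9$ | $0$ | $0$ | $3/4$ |
| $01$, $10$ | $5/6$ | $1$ | $3/4$ | $15/32$ |
| $11$ | $2/3$ | $2$ | $15/16$ | $3/4$ |

Every integer $\mu\ge2$ exceeds both $1/b=1.5$ and $1/a=1.8$. Thus $P(x(t)\ne00)=O(t^{-\log_\mu(6/5)})$, and almost surely all but finitely many stages end at $00$. Nevertheless, for every such $\mu$, all four configurations almost surely recur infinitely often.
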